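\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[square,numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\PF}[1]{P_{\calF}\left[#1\right]}
\newcommand{\FullEval}{\texttt{Full-Eval}}
\newcommand{\LowEval}{\texttt{Low-Eval}}
\newcommand{\flow}{f_{\mathrm{low}}}

\title{A short convergence analysis of full-low evaluation methods\\
under linear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full-low evaluation methods minimize a function without derivatives by switching
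between a line search and a direct search. Royer, Sohab and Vicente adapted them
to linear constraints. Their main theorem states that, for a smooth objective,
$O(\epsilon^{-2})$ successful line searches suffice to reach an
$\epsilon$-stationary point. A second theorem gives Clarke--Jahn stationarity
for non-smooth objectives.

In this paper, we prove the main theorem from one chain of inequalities on the
decrease predicted by the approximate gradient. The usual lemma bounding the
stepsize from below is not needed. One hypothesis disappears with it, and the
resulting constant is never larger than the original one. We also give a short
proof of the non-smooth theorem, making explicit the conditions that its
original proof uses. Finally, we bound the number of failed line searches in
the smooth case.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Derivative-free optimization deals with objectives that can be evaluated, often
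through a costly simulation, but whose derivatives cannot be
obtained~\cite{CSV2009}. Two families of methods are relevant here, and each
comes with a standard line of analysis.

Direct-search methods poll points around the current iterate and shrink their
stepsize when no point is good enough. A sufficient decrease requirement forces
a subsequence of stepsizes to zero~\cite{KLT2003}. The failed polls along this
subsequence then certify that generalized directional derivatives are
nonnegative~\cite{AD2006,VC2012}.

Line-search methods use a gradient, or a finite-difference estimate of it, and
backtrack until the Armijo condition~\cite{Armijo1966} holds. Under constraints,
their analysis usually has two stages. One first bounds the accepted stepsizes
below by a constant, and then converts this bound into a decrease of the
objective. Recent examples are~\cite[Propositions~3.1 and~3.2]{LLLSS2026} for
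exact gradients and~\cite[Section~5]{LST2026} for finite differences. The first
stage requires that search directions be not too long. Without constraints, it
is classical that the decrease can be estimated with no such requirement; see
the efficient stepsizes of Warth and Werner~\cite{WW1977}, and
also~\cite{BAC2019}.

Berahas, Sohab and Vicente~\cite{BSV2023} combined the two families into
full-low evaluation methods for unconstrained problems. Their rate rests on a
direction-dependent stepsize bound~\cite[Lemma~3.1]{BSV2023}, under a gradient
accuracy condition different from the one below. Royer, Sohab and
Vicente~\cite{RSV2023} treated linear constraints. They obtained their main
result~\cite[Theorem~4.1]{RSV2023} by the two-stage argument, and complemented
it with a non-smooth result~\cite[Theorem~4.2]{RSV2023}. We know of no other
proofs of these two theorems.

In this paper, we prove the main result in one stage. In the spirit
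of~\cite{WW1977}, we follow the predicted decrease during backtracking, and
never estimate the stepsize. A trial can fail only if its predicted decrease is
large, so the accepted trial also predicts, and therefore achieves, a large
decrease. The tools are the classical ones, namely the descent lemma, the
nonexpansiveness of projections and a telescoping sum. The simplification lies
in removing the stepsize lemma~\cite[Lemma~4.1]{RSV2023}, the conversion that
follows it, and the hypothesis that only served that lemma. For the non-smooth
result, we replace a case analysis on series by one contradiction argument, and
we avoid any appeal to continuity of the Clarke--Jahn derivative. No result
of~\cite{BSV2023,RSV2023} is used in our proofs.

Section~\ref{sec:pb} introduces the problem and the standard facts we need, and
Section~\ref{sec:alg} recalls the algorithm. The proofs are in
Section~\ref{sec:cv}, and Section~\ref{sec:conc} concludes. A reader interested
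only in the main theorem may skip Section~\ref{subsec:cones} and stop after
Section~\ref{subsec:smooth}.

\section{Linear constraints and tangent cones}
\label{sec:pb}

We first define stationarity for smooth and non-smooth objectives. We then
record the geometry used in the non-smooth case.

\subsection{Problem and stationarity measures}
\label{subsec:meas}

Given $f:\R^n\to\R$, consider the problem
\begin{equation}
\label{eq:prob}
\min_{x\in\calF} f(x), \qquad
\calF=\{x\in\R^n : Ax=b,\ \ell\le A_{\calI}x\le u\}\neq\emptyset,
\end{equation}
where entries of $\ell$ and $u$ may be infinite. Norms are Euclidean, and
$P_{\calF}$ is the projection onto~$\calF$. For smooth $f$, stationarity of
$x\in\calF$ is measured by $\|\PF{x-\nabla f(x)}-x\|$.

We use two textbook facts~\cite{Bertsekas2016}. The projection onto a nonempty
closed convex set is nonexpansive, so that
\begin{equation}
\label{eq:nonexp}
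\|\PF{y}-\PF{z}\|\;\le\;\|y-z\| \qquad\text{for all } y,z\in\R^n.
\end{equation}
If $\nabla f$ is $L$-Lipschitz, the descent lemma states that
\begin{equation}
\label{eq:descent}
f(x+s)\;\le\; f(x)+\nabla f(x)^\top s+\frac{L}{2}\|s\|^2
\qquad\text{for all } x,s\in\R^n.
\end{equation}

The tangent cone at $x\in\calF$ is the cone of feasible directions
$T(x)=\{t(y-x): t\ge0,\ y\in\calF\}$. When $f$ is Lipschitz near $x$, its
Clarke--Jahn derivative~\cite{Jahn1994} along $d\in T(x)$ is
\begin{equation}
\label{eq:clarke}
f^\circ(x;d)\;=\;
\limsup_{\substack{y\to x,\ t\downarrow0\\ y\in\calF,\ y+td\in\calF}}
\frac{f(y+td)-f(y)}{t}.
\end{equation}
The point $x$ is Clarke--Jahn stationary if $f^\circ(x;d)\ge0$ for all unit
vectors $d\in T(x)$.

\subsection{Tangent cones}
\label{subsec:cones}

Let $V=\operatorname{span}(\calF-\calF)$, which is $\R^n$ when $\calF$ has an
interior point. Each $T(x)$ is a convex cone that spans $V$. Its relative
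interior is therefore open in $V$ and invariant under positive scaling. As for
any convex set in $\R^n$, this relative interior is dense in
$T(x)$~\cite[Theorem~6.3]{Rockafellar1970}. We also need the following familiar
property of polyhedra.

\begin{lemma}
\label{lem:feas}
For each $x\in\calF$ there is $r>0$ such that $y+w\in\calF$ whenever
$y\in\calF$, $w\in T(x)$ and $\|y+w-x\|<r$.
\end{lemma}

\begin{proof}
Describe $\calF$ by finitely many inequalities $a_i^\top z\le\xi_i$. Those that
are strict at $x$ hold on a ball of some radius $r>0$ around $x$. For the others
we have $a_i^\top w\le0$, hence $a_i^\top(y+w)\le\xi_i$.
\end{proof}

\section{The full-low evaluation framework}
\label{sec:alg}

We recall the method of~\cite[Algorithms~1--3]{RSV2023}, without modifying it.
Its parameters are $c,\tau,\theta\in(0,1)$, $\bar\beta\in(0,1]$, $\gamma>0$,
$\lambda\ge1$ and a forcing function $\rho:(0,\infty)\to(0,\infty)$. It starts
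from $x_0\in\calF$ and $\alpha_0>0$ with a \FullEval{} iteration.

\subsection{Full-eval step}

A \FullEval{} iteration computes an approximate gradient $g_k$ and a direction
$p_k$, and sets $q_k^p=\PF{x_k+p_k}-x_k$. It then tries the values
$\beta=\bar\beta,\tau\bar\beta,\tau^2\bar\beta,\dots$ in turn. To each trial we
attach a step $s$ and a \emph{predicted decrease} $m$,
\begin{equation}
\label{eq:trial}
s=\beta q_k^p, \qquad m=-g_k^\top s.
\end{equation}
Each backtrack thus multiplies $m$ by $\tau$. The search ends at the first trial
that either satisfies the Armijo condition
\begin{equation}
\label{eq:armijo}
f(x_k+s)\;\le\; f(x_k)-c\,m
\end{equation}
or violates the switching condition
\begin{equation}
\label{eq:switch}
\beta\;\ge\;\gamma\alpha_k.
\end{equation}
If this last trial satisfies~\eqref{eq:switch}, it is accepted. The iteration is
then successful, $x_{k+1}=x_k+s$, and the next iteration is \FullEval{}.
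Otherwise the iteration is unsuccessful, $x_{k+1}=x_k$, and the next one is
\LowEval{}. In both cases $\alpha_{k+1}=\alpha_k$, and $x_{k+1}\in\calF$ by
convexity.

\subsection{Low-eval step}

A \LowEval{} iteration chooses a finite set $D_k$ of nonzero vectors. It is
successful if some $d_k\in D_k$ satisfies
\begin{equation}
\label{eq:poll}
x_k+\alpha_kd_k\in\calF \quad\text{and}\quad
f(x_k+\alpha_kd_k)\;\le\; f(x_k)-\rho(\alpha_k),
\end{equation}
and then $x_{k+1}=x_k+\alpha_kd_k$ and $\alpha_{k+1}=\lambda\alpha_k$. Otherwise
$x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$. A rule supplied by the user
selects the type of the next iteration.

We write $\calI_{SF}$ and $\calI_{UF}$ for the sets of successful and
unsuccessful \FullEval{} iterations, and $\calI_{SL}$ and $\calI_{UL}$ for their
\LowEval{} counterparts.

\section{Convergence analysis}
\label{sec:cv}

\subsection{Complexity in the smooth case}
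\label{subsec:smooth}

This section proves the main theorem. The first two assumptions concern the
objective.

\begin{assumption}
\label{ass:low}
There is $\flow\in\R$ such that $f\ge\flow$ on $\R^n$.
\end{assumption}

\begin{assumption}
\label{ass:lip}
The gradient $\nabla f$ exists and is $L$-Lipschitz for some $L>0$.
\end{assumption}

The other two concern the direction and the approximate gradient. Let
\[
q_k=\PF{x_k-\nabla f(x_k)}-x_k \qquad\text{and}\qquad q_k^g=\PF{x_k-g_k}-x_k.
\]

\begin{assumption}
\label{ass:dir}
There are $\kappa\in(0,1]$ and $U_p>0$ such that, at all \FullEval{} iterations,
\[
-g_k^\top q_k^p\;\ge\;\kappa\|q_k^g\|\|q_k^p\|
\qquad\text{and}\qquad
\|q_k^g\|\;\le\; U_p\|q_k^p\|.
\]
\end{assumption}

\begin{assumption}
\label{ass:acc}
There is $u_g>0$ with $\delta:=\kappa(1-c)-u_g>0$ such that, at all \FullEval{}
iterations, $\|\nabla f(x_k)-g_k\|\le u_g\|q_k^g\|$.
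\end{assumption}

These are Assumptions~4.1--4.4 of~\cite{RSV2023}, except that we leave out the
requirement
\begin{equation}
\label{eq:up}
u_p\|q_k^p\|\;\le\;\|q_k^g\| \qquad\text{for a constant } u_p>0.
\end{equation}
In the notation~\eqref{eq:trial}, Assumption~\ref{ass:dir} says that every trial
satisfies
\begin{equation}
\label{eq:pred}
m\;\ge\;\kappa\|q_k^g\|\|s\|\;\ge\;\frac{\kappa\beta}{U_p}\|q_k^g\|^2.
\end{equation}
In particular $m\ge0$, so no iteration of either type increases $f$.

\begin{theorem}
\label{th:smooth}
Under Assumptions~\ref{ass:low}--\ref{ass:acc},
\begin{equation}
\label{eq:sum}
\sum_{k\in\calI_{SF}}\|q_k\|^2\;\le\; L_0\,(f(x_0)-\flow),
\end{equation}
where
\[
L_0=\frac{(1+u_g)^2}{c\kappa\mu}
\qquad\text{and}\qquad
\mu=\min\left\{\frac{\bar\beta}{U_p},\frac{2\tau\delta}{L}\right\}.
\]
Hence, for every $\epsilon>0$, at most $L_0(f(x_0)-\flow)\epsilon^{-2}$
successful \FullEval{} iterations have $\|q_k\|>\epsilon$.
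\end{theorem}

\begin{proof}
Fix $k\in\calI_{SF}$ with $q_k\neq0$, and let $G=\|q_k^g\|$.
By~\eqref{eq:nonexp} and Assumption~\ref{ass:acc}, $\|q_k\|\le(1+u_g)G$. Thus
$G>0$, and every trial has $m>0$ by~\eqref{eq:pred}.

If a trial violates~\eqref{eq:armijo}, then
\begin{equation}
\label{eq:chain}
(1-c)\,m\;<\;f(x_k+s)-f(x_k)-g_k^\top s
\;\le\; u_gG\|s\|+\frac{L}{2}\|s\|^2
\;\le\;\frac{u_g}{\kappa}\,m+\frac{L}{2\kappa^2G^2}\,m^2.
\end{equation}
The second inequality is~\eqref{eq:descent} with Assumption~\ref{ass:acc}, and
the third uses $\|s\|\le m/(\kappa G)$ from~\eqref{eq:pred}. Dividing by $m$
gives $m>2\kappa\delta G^2/L$.

The accepted trial either follows such a trial, so that
$m>2\tau\kappa\delta G^2/L$, or is the first one, so that
$m\ge\kappa\bar\beta G^2/U_p$ by~\eqref{eq:pred}. Since it
satisfies~\eqref{eq:armijo},
\[
f(x_k)-f(x_{k+1})\;\ge\; c\,m\;\ge\; c\kappa\mu G^2\;\ge\;\|q_k\|^2/L_0.
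\]
As $f$ never increases along the iterates, these decreases sum to at most
$f(x_0)-\flow$.
\end{proof}

Theorem~\ref{th:smooth} contains~\cite[Theorem~4.1]{RSV2023}, constant included.
That theorem also assumes~\eqref{eq:up}. It bounds the number of successful
\FullEval{} iterations that precede the first iterate with $\|q_k\|\le\epsilon$
by $\lceil L_1(f(x_0)-\flow)\epsilon^{-2}\rceil$, where
\begin{equation}
\label{eq:L1}
L_1=\frac{(1+u_g)^2U_p}{c\kappa\beta_{\min}}
\qquad\text{and}\qquad
\beta_{\min}=\min\left\{\bar\beta,\frac{2\tau\delta u_p}{L}\right\}.
\end{equation}
All these iterations have $\|q_k\|>\epsilon$, so Theorem~\ref{th:smooth} counts
them. If there is at least one, it has $q_k^g\ne0$, and then~\eqref{eq:up} and
Assumption~\ref{ass:dir} give $u_p\le U_p$. Hence $\beta_{\min}/U_p\le\mu$, that
is, $L_0\le L_1$. When $\mu=2\tau\delta/L$, the ratio $L_1/L_0$ equals
$U_p/u_p$.

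No uniform stepsize bound is implicit in the proof, because the constants in
Theorem~\ref{th:smooth} do not determine one. Indeed, take $\calF=\R$,
$f(x)=x^2/2$, $g_k=x_k\neq0$ and $p_k=-Rg_k$ with $R\ge1$. The assumptions hold
with $L=\kappa=U_p=1$ for every $R$, while~\eqref{eq:armijo} requires
$\beta\le2(1-c)/R$. Note also that the proof applies to any nonempty closed
convex set $\calF$.

\subsection{Stationarity in the non-smooth case}
\label{subsec:nonsmooth}

We now drop Assumptions~\ref{ass:lip} and~\ref{ass:acc}. In their place we use
the following two, taken from~\cite{RSV2023}, where $\rho$ is also required to
be continuous.

\begin{assumption}
\label{ass:rho}
The forcing function is nondecreasing, and $\rho(\alpha)/\alpha\to0$ as
$\alpha\downarrow0$.
\end{assumption}

\begin{assumption}
\label{ass:fail}
For some $\epsilon_g>0$, every $k\in\calI_{SF}$ satisfies
$\|q_k^g\|>\epsilon_g$.
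\end{assumption}

The next lemma is~\cite[Lemma~4.2]{RSV2023}. We prove it by the contradiction
argument that is classical for direct search~\cite{KLT2003}, which handles both
types of iterations at once.

\begin{lemma}
\label{lem:refine}
Suppose that Assumptions~\ref{ass:low}, \ref{ass:dir}, \ref{ass:rho}
and~\ref{ass:fail} hold and that $\{x_k\}$ is bounded. Then there are
$x_*\in\calF$ and an infinite set $\calK\subset\calI_{UL}$ along which
$x_k\to x_*$ and $\alpha_k\to0$.
\end{lemma}

\begin{proof}
Suppose that some $a>0$ satisfies $\alpha_k\ge a$ for all $k\in\calI_{UL}$. Only
these iterations reduce $\alpha_k$, so $\alpha_k\ge a':=\min\{\alpha_0,\theta
a\}$ for all $k$. By \eqref{eq:armijo}--\eqref{eq:poll} and~\eqref{eq:pred},
each successful iteration lowers $f$ by at least
$\min\{\rho(a'),\,c\kappa\gamma a'\epsilon_g^2/U_p\}>0$. There are therefore
finitely many of them. From then on, $\alpha_k$ never grows and at least every
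second iteration lies in $\calI_{UL}$. Thus $\alpha_k\to0$, a contradiction.

Hence $\alpha_k\to0$ along an infinite subset of $\calI_{UL}$, and the bounded
iterates converge along a further subset to a point of the closed set $\calF$.
\end{proof}

Stationarity now follows by comparing a tangent direction with nearby failed
poll directions. Taking the latter in the interior of the cone, so that they are
feasible, is an idea of Audet and Dennis~\cite{AD2006}.

\begin{theorem}
\label{th:nonsmooth}
In the setting of Lemma~\ref{lem:refine}, let $f$ be Lipschitz near $x_*$, and
let all polling directions have norms in an interval
$[d_{\min},d_{\max}]\subset(0,\infty)$. Suppose that every unit vector of
$T(x_*)$ lies in the closure of the set of subsequential limits of
\begin{equation}
\label{eq:dirs}
d_k/\|d_k\|, \qquad d_k\in D_k\cap V,\quad k\in\calK.
\end{equation}
Then $x_*$ is Clarke--Jahn stationary.
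\end{theorem}

\begin{proof}
Fix a unit vector $d\in T(x_*)$ and $\eta>0$. Let $U$ be the set of unit vectors
$v$ in the relative interior of $T(x_*)$ with $\|v-d\|<\eta$. By
Section~\ref{subsec:cones}, $U$ is a nonempty open subset of the unit sphere of
$V$. It therefore contains a subsequential limit of~\eqref{eq:dirs}, and so it
contains $v_k=d_k/\|d_k\|$, with $d_k\in D_k$, for infinitely many $k\in\calK$.

Along these indices, $t_k=\alpha_k\|d_k\|\to0$. By Lemma~\ref{lem:feas}, both
$x_k+t_kd$ and the poll point $x_k+t_kv_k$ are feasible for large $k$. Since the
poll failed, a Lipschitz constant $L_*$ of $f$ near $x_*$ gives, for large $k$,
\[
\frac{f(x_k+t_kd)-f(x_k)}{t_k}
\;\ge\;\frac{f(x_k+t_kv_k)-f(x_k)}{t_k}-L_*\eta
\;\ge\;-\frac{\rho(\alpha_k)}{d_{\min}\,\alpha_k}-L_*\eta.
\]
By~\eqref{eq:clarke} and Assumption~\ref{ass:rho}, $f^\circ(x_*;d)\ge-L_*\eta$.
It remains to let $\eta\downarrow0$.
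\end{proof}

Three conditions above are absent from the statement
of~\cite[Theorem~4.2]{RSV2023}, namely Assumption~\ref{ass:dir}, the bounds on
$\|d_k\|$, and the restriction to $V$ in~\eqref{eq:dirs}. The original argument
uses each of them in an equal or stronger form. It invokes the constants
$\kappa$ and $U_p$, it treats $d_k$ as a unit vector, and it takes the poll
points to be feasible, which forces $d_k\in V$.

None of the three can simply be deleted. Let $\calF=\R\times\{0\}$,
$f(y,z)=|y-1|$, $x_0=0$, $\rho(\alpha)=\alpha^2$, $\alpha_0=\gamma=\bar\beta=1$
and $g_k=e_1$, where $e_1,e_2$ are the coordinate vectors. The origin is not
stationary, since $f^\circ(0;e_1)=-1$. If $p_k=0$, every iteration is a
successful \FullEval{} iteration that stays at the origin, and $\calK$ does not
exist. If $p_k=-e_1$, every line search from the origin fails. So does every
poll, both for the vanishing directions $D_k=\{\pm\alpha_ke_1/2\}$ and for the
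infeasible directions $D_k=\{\pm e_1+\alpha_ke_2\}$. Yet in both cases the
normalized directions tend to $\pm e_1$, the two unit vectors of $T(0)$.

\subsection{More on the smooth case (failed line searches)}
\label{subsec:more}

Theorem~\ref{th:smooth} counts only successful line searches, and the other
iterations are left uncounted in~\cite[Section~4.1]{RSV2023}. We close with a
complement that the preceding proofs do not use. Under the full hypotheses
of~\cite{RSV2023}, the number of failed line searches has a bound independent of
$\epsilon$. The proof is a truncated form of the usual count of stepsize
contractions in direct search~\cite{Vicente2013}. We write
$\log_+t=\max\{0,\log t\}$.

\begin{proposition}
\label{prop:count}
Suppose that Assumptions~\ref{ass:low}--\ref{ass:rho} and~\eqref{eq:up} hold.
With $\beta_{\min}$ as in~\eqref{eq:L1}, set $a=\theta\beta_{\min}/\gamma$ and
$S=(f(x_0)-\flow)/\rho(a/\lambda)$. Then every trial has
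$\beta\ge\beta_{\min}$, and
\[
|\calI_{UF}|\;\le\; N:=S+\frac{\log_+(\alpha_0/a)+S\log\lambda}{\log(1/\theta)}.
\]
\end{proposition}

\begin{proof}
The first two inequalities of~\eqref{eq:chain}, with $G=\|q_k^g\|$, hold for any
trial that violates~\eqref{eq:armijo}, at any \FullEval{} iteration. Such a
trial has $s\neq0$, so~\eqref{eq:pred} and~\eqref{eq:up} yield
$\delta G<L\|s\|/2\le L\beta G/(2u_p)$. Hence $\beta>2\delta u_p/L$, which
proves the first claim.

Consequently each $k\in\calI_{UF}$ has $\gamma\alpha_k>\beta_{\min}$, and is
followed by a \LowEval{} iteration with stepsize larger than $a/\theta$. We
count the latter. At most $S$ iterations $j\in\calI_{SL}$ have
$\alpha_j>a/\lambda$, since each lowers $f$ by at least $\rho(a/\lambda)$. The
nonnegative quantity $\log_+(\alpha_j/a)$ can grow only at these iterations, and
by at most $\log\lambda$ each time. It drops by $\log(1/\theta)$ at each
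$j\in\calI_{UL}$ with $\alpha_j>a/\theta$, so there are at most $N-S$ such $j$.
As $a/\theta>a/\lambda$, the two counts together give the bound.
\end{proof}

Every block of consecutive \LowEval{} iterations starts after a failed line
search, so there are at most $N$ blocks. Suppose that each block costs at most
$M$ evaluations and that each $g_k$ costs at most $n$. This ignores any extra
cost of enforcing Assumption~\ref{ass:acc}. An iterate with
$\|q_k\|\le\epsilon$ is then reached within
\[
1+NM+\left(n+1+\frac{\log(\beta_{\min}/\bar\beta)}{\log\tau}\right)
\left(N+\frac{L_0(f(x_0)-\flow)}{\epsilon^2}\right)
\]
evaluations of $f$.

\section{Conclusions}
\label{sec:conc}

The complexity theorem of Royer, Sohab and Vicente follows from the single
chain~\eqref{eq:chain}, once backtracking is described by the predicted decrease
instead of the stepsize. This removes a lemma and a hypothesis, and can only
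improve the constant. Their non-smooth theorem, under the conditions that its
original proof uses, needs only a contradiction argument and one Lipschitz
comparison.

Polyhedrality entered only through Lemma~\ref{lem:feas}. An extension of the
analysis to general convex constraints would therefore require new work only in
the non-smooth case.

\end{document}
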